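\documentclass[preprint,3p,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hp}{\hat{\psi}}
\newcommand{\sgn}{\operatorname{sign}}

\begin{document}
\begin{frontmatter}

\title{Sharp Coupling Thresholds and Non-central Double Scaling Limits for the Scattering Transform of a Class of Non-Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the second-order scattering transform of $X=A(G)$ at scales $2^{j_1}$ and $2^{j_2}$ when $j_1\to\infty$ and $j_2-j_1\to\infty$. Here $G$ is a long-range dependent Gaussian process with index $\beta\in(0,1)$, the wavelet is real with finite time spread, and $A$ has Hermite rank one and is a difference of two monotone square integrable functions. Liu, Sheu and Wu obtained a chi process limit for $1<j_2/j_1<1/(1-\beta)$, assuming an unproved comparison inequality. For the class above, we prove their limit without that inequality. If the second Hermite coefficient of $A$ is nonzero, their limit holds if and only if $(1-\beta)j_2-j_1\to-\infty$, and we identify the limits at and beyond this threshold. If $A$ is odd, its third Hermite coefficient is nonzero and $\beta<1/2$, the critical ratio is $1/(1-2\beta)$ and the limit beyond it is of Rosenblatt type. If $A$ is odd and $\beta>1/2$, no upper constraint on $j_2$ is needed. The proofs rest on an expansion of the first scattering layer whose remainder has a uniformly small spectral density.
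\end{abstract}

\begin{keyword}
long-range dependence; scattering transform; double scaling limits; phase transition; Wiener chaos; Rosenblatt process.
\MSC[2020] Primary 60F05, 60G10; Secondary 60H07, 42C40.
\end{keyword}
\end{frontmatter}

\section{Introduction}

The scattering transform (ST) of Mallat \cite{mallat} supplies features for audio classification \cite{anden} and measures of intermittency for time series \cite{bruna}. For a mother wavelet $\psi$ and $\psi_j=2^{-j}\psi(2^{-j}\cdot)$, its second layer maps a signal $X$ to
\[
U[j_1,j_2]X(t)=\big||X\star\psi_{j_1}|\star\psi_{j_2}(t)\big|,\qquad t\in\R .
\]

For fixed $j_1$ and $j_2\to\infty$, limit theorems for Gaussian inputs were proved in \cite{bruna,LSWfixed}. A deep variant with the square in place of the modulus was treated in \cite{LSWdeep}. Liu, Sheu and Wu \cite{LSW} considered $X=A(G)$, where $A$ has Hermite rank one and $G$ is a stationary Gaussian process whose spectral density is of order $|\lambda|^{\beta-1}$ at the origin. Their Theorem 1 states that, for an explicit Gaussian process $V_0$,
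\begin{equation}\label{old}
2^{\frac{j_1(\beta-1)}{2}}2^{\frac{j_2}{2}}\,U[j_1,j_2]X(2^{j_2}\cdot)\Rightarrow|C_{A,1}V_0|
\end{equation}
whenever
\begin{equation}\label{oldrange}
1<\liminf j_2/j_1\le\limsup j_2/j_1<1/(1-\beta).
\end{equation}
Here $C_{A,\ell}$ are the Hermite coefficients of $A$, and $\Rightarrow$ is convergence of finite dimensional distributions. That theorem is conditional on a comparison inequality \cite[Assumption 5]{LSW}, which is supported there by simulations. The journal version \cite{LSWjournal} obtains a chi process limit under a constraint on $j_2/j_1$ that also involves the gap between the first two nonzero Hermite coefficients. We rely on its abstract for this description, and numbered references are to \cite{LSW}.

This paper determines where (\ref{old}) stops being true and what replaces it. We assume that $\int(1+t^2)\psi(t)^2dt<\infty$ and that $A$ is a difference of two monotone square integrable functions. This class contains the quantile transform of every nondegenerate law with finite variance, and quantile transforms are the motivating model of \cite{LSW}. No comparison inequality is assumed. When $j_1\to\infty$ and $j_2-j_1\to\infty$, Theorem \ref{main} gives the following.
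\begin{itemize}
\item The convergence (\ref{old}) holds throughout (\ref{oldrange}), and in a strictly larger range if $C_{A,2}=0$.
\item If $C_{A,2}\ne0$, then (\ref{old}) holds if and only if $(1-\beta)j_2-j_1\to-\infty$. Beyond this threshold the normalization changes, and the limit is the modulus of a filtered fractional Gaussian noise.
\item If $A$ is odd, $C_{A,3}\neq0$ and $\beta<1/2$, then (\ref{old}) holds if and only if $(1-2\beta)j_2-j_1\to-\infty$. Beyond this threshold the limit is the modulus of a filtered Rosenblatt noise.
\item At either threshold, the limit is the modulus of an independent sum of the two competing processes.
\item If $A$ is odd and $\beta>1/2$, then (\ref{old}) holds with no upper constraint on $j_2$.
\end{itemize}
The theorem also gives exact thresholds for longer gaps in the Hermite expansion, provided that the relevant gap is smaller than $1/\beta$. Our hypotheses on $A$ and $\psi$ are not formally weaker than those of \cite{LSW}. Remark \ref{scope} lists what is not covered.

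The closest results on such transitions concern the scalogram, that is, averages of squared wavelet coefficients. Clausel, Roueff, Taqqu and Tudor \cite{CRTT} found that its limit depends on the coupling of scale and sample size and on the gaps in the Hermite expansion; see also \cite{CRT}. They expand the square by the product formula, which is not available for the modulus of a non-Gaussian variable. The answers differ as well. For $A=H_1+H_{r+1}$, the scalogram can have a limit in the Wiener chaos of order $r\geq3$. For the modulus, no chaos of order above two appears when $r\beta<1$.

The proof has three parts. Proposition \ref{reduction} expands $|X\star\psi_{j_1}|$ into its Gaussian counterpart, finitely many Hermite terms and a remainder that is negligible for all $j_2$ at once. The form of this expansion goes back to the reduction principles of \cite{DM,taqqu,HH}. Proposition \ref{coefficients} estimates its coefficients. Proposition \ref{joint} gives the joint limit of its terms.

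Section \ref{prelim} fixes the model and states the lemmas. Section \ref{results} contains the propositions and the theorem, and Section \ref{proofs} proves the propositions. The lemmas are proved in the appendices. Table \ref{symbols} collects the notation.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
{\bf Symbol}&{\bf Description}\\
\midrule
$a,\ N,\ \eps,\ Q$&$2^{j_1},\ 2^{j_2-j_1},\ 2^{-j_1\beta/2},\ \lfloor1/\beta\rfloor$\\
$r_1,\ r_2,\ r$&Odd gap and even gap of $A$, and their minimum\\
$G_s,\ \nu$&$G(-as)$ and the spectral measure of $G(a\cdot)/\eps$\\
$Z_A,\ Y$&Normalized wavelet coefficients of $X$ and of $G$\\
$\cW$&Wavelet transform of the second layer, rescaled\\
$\theta_q$&Value at frequency zero of the $q$-th kernel of $|Z_A|$\\
$V_0,\ V_1,\ V_2$&Filtered white, fractional Gaussian and Rosenblatt noises\\
\bottomrule
\end{tabular}
\caption{Notation}\label{symbols}
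\end{table}

\section{Preliminaries}\label{prelim}

Put $a=2^{j_1}$, $N=2^{j_2-j_1}$, $\eps=a^{-\beta/2}$ and $Q=\lfloor1/\beta\rfloor$. Limits are taken along sequences with $a,N\to\infty$, and inequalities are asserted for large $a$ and $N$. The positive constants $C,c$ never depend on $j_1$ or $j_2$.

\subsection{Subordinated processes and Wiener--It\^o integrals}

Let $\gamma$ be the standard Gaussian measure and $H_\ell$ the monic Hermite polynomials. For $\Phi\in L^2(\gamma)$, write $\Phi=\sum_\ell C_{\Phi,\ell}H_\ell/\sqrt{\ell!}$. Let $H^1(\gamma)$ be the space of $\Phi$ with $\sum_\ell\ell C_{\Phi,\ell}^2<\infty$, or equivalently of locally absolutely continuous $\Phi$ with $\Phi'\in L^2(\gamma)$. The input is $X=A(G)$, where $G$ is a measurable, centered, stationary Gaussian process with variance one.

\begin{Assumption}\label{asA}
$A\in L^2(\gamma)$ and $C_{A,1}\ne0$.
\end{Assumption}

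\begin{Assumption}\label{asM}
$A=A_+-A_-$ for some nondecreasing $A_\pm\in L^2(\gamma)$.
\end{Assumption}

\begin{Assumption}\label{asG}
$G$ has spectral density $f_G(\lambda)=C_G(\lambda)|\lambda|^{\beta-1}$, where $\beta\in(0,1)$, $C_G$ is bounded and continuous, and $C_G(0)>0$.
\end{Assumption}

Let $[A]$ be the infimum of $\|A_+\|_2+\|A_-\|_2$ over the decompositions in Assumption \ref{asM}. Every nonconstant monotone $A\in L^2(\gamma)$ satisfies Assumptions \ref{asA} and \ref{asM}, and jumps are allowed. Every $A\in H^1(\gamma)$ satisfies Assumption \ref{asM}, as one sees by integrating the positive and negative parts of $A'$. With $\inf\emptyset=\infty$, define the gaps
\[
r_1=\inf\{\ell\ge1\text{ odd}:C_{A,\ell+1}\ne0\},\qquad
r_2=\inf\{\ell\ge2\text{ even}:C_{A,\ell+1}\ne0\},
\]
and $r=\min(r_1,r_2)$. Thus $r_1=\infty$ means that $A$ is odd up to an additive constant.

\begin{Example}
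Let $\varphi$ and $u$ be the standard normal density and distribution function. For the Gumbel quantile transform considered in \cite{LSW}, $A'$ is a positive multiple of $\varphi/(-u\ln u)$. Then $A'(z)>A'(-z)$ for $z>0$, so $\sqrt2C_{A,2}=\int zA'd\gamma>0$ and $r_1=1$. For the Laplace quantile transform, $r_1=\infty$ and $A'(z)$ is a positive multiple of $\varphi(z)/(1-u(|z|))$, which increases with $|z|$. Hence $\sqrt6C_{A,3}=\int H_2A'd\gamma>0$ and $r_2=2$.
\end{Example}

Put $p(\lambda)=C_G(\lambda/a)|\lambda|^{\beta-1}$ and $\nu(d\lambda)=p(\lambda)d\lambda$. Let $W$ be a standard Hermitian Gaussian white noise. Let $I_q$ be the multiple Wiener--It\^o integral with respect to $\sqrt{p(\lambda)}N^{-1/2}W(Nd\lambda)$. Only laws matter, so for each pair of scales we realize $G$ by $G(at)=\eps I_1(e^{it\cdot})$.

We use the following facts from \cite[Chapter 1]{nualart}. A square integrable functional $F$ of $G$ has an expansion
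\[
F=\sum_{q\ge0}\frac{I_q(k_q)}{q!},\qquad \E|F|^2=\sum_{q\ge0}\frac{\|k_q\|^2_{L^2(\nu^q)}}{q!},
\]
with symmetric \emph{kernels} $k_q$. If $\|F\|_{1,2}^2=\sum_q(1+q)\|k_q\|^2/q!$ is finite, its Malliavin derivative is
\[
D_\lambda F=\sum_{q\ge1}\frac{I_{q-1}(k_q(\lambda,\cdot))}{(q-1)!}.
\]
For real $F$ we then have $D|F|=\sgn(F)DF$, so $\||F|\|_{1,2}\le\|F\|_{1,2}$. By hypercontractivity, $\|F\|_n\le C_{n,d}\|F\|_2$ if $k_q=0$ for $q>d$.

Write $F(t)$ for the same functional evaluated at $G(\cdot+at)$, and $\Sigma\lambda=\lambda_1+\dots+\lambda_q$. The kernels of $F(t)$ are $e^{it\Sigma\lambda}k_q$. Hence the spectral measure of $F(\cdot)-\E F$ is
\begin{equation}\label{specmeasure}
E\mapsto\sum_{q\ge1}\frac1{q!}\int 1_E(\Sigma\lambda)|k_q|^2d\nu^q .
\end{equation}
We denote its density by $f_F$.

\subsection{Scattering transform}

\begin{Assumption}\label{asW}
$\psi$ is real and nonzero, $\int(1+t^2)\psi(t)^2dt<\infty$, and $\int\psi=0$.
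\end{Assumption}

This covers the real Morlet, Mexican hat, Meyer, Daubechies and Haar wavelets. It implies that $\psi\in L^1$, that $\hp(\lambda)=\int e^{-i\lambda t}\psi(t)dt$ lies in $H^1(\R)$, and that $|\hp(\lambda)|\le C\min(1,|\lambda|^{1/2})$. Assumptions \ref{asG} and \ref{asW} are in force from now on.

Fix $L\ge1$ such that $\hp\not\equiv0$ on $[-L,L]$. For $n\geq0$ put
\[
h_n=2^{-n}L,\qquad J_n=[-h_n,h_n],\qquad v_n=\nu(J_n).
\]
We have $p\le C|\lambda|^{\beta-1}$ on $\R$ and $p\ge c|\lambda|^{\beta-1}$ on $J_0$. Thus $v_n\asymp h_n^\beta$, uniformly in $n$.

With $G_s=G(-as)$ and $\Phi\in L^2(\gamma)$, define
\begin{gather*}
b_\Phi(\lambda)=\int e^{-i\lambda s}\psi(s)\Phi(G_s)ds,\qquad Z_\Phi=\eps^{-1}b_\Phi(0),\\
\cW F(t)=\int F(Ns)\psi(t-s)ds .
\end{gather*}
A change of variables gives
\begin{equation}\label{rescale}
U[j_1,j_2]X(2^{j_2}t)=\eps\,\big|\cW|Z_A|(t)\big| .
\end{equation}
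The process $\cW F$ is centered, with spectral density $N^{-1}f_F(\lambda/N)|\hp(\lambda)|^2$. For the identity function, $Z_{\rm id}=I_1(\hp)=\sigma_aY$, where $Y$ is standard normal and
\[
\sigma_a^2\to\sigma^2=C_G(0)\int|\hp(\lambda)|^2|\lambda|^{\beta-1}d\lambda .
\]

Let $\eta_\ell(x)^2$ equal $x^{-\ell\beta}$, $x^{-1}\log x$ or $x^{-1}$ according as $\ell\beta<1$, $\ell\beta=1$ or $\ell\beta>1$. For centered $\Phi$, put $\langle\Phi\rangle^2=\sum_{\ell\ge1}\ell^{-1/2}\eta_\ell(a)^2C_{\Phi,\ell}^2$.

\begin{Lemma}\label{variance}
For centered $\Phi\in L^2(\gamma)$, with $C$ independent of $\Phi$ and $g$,
\[
\E\Big|\int g(s)\Phi(G_s)ds\Big|^2\le C\langle\Phi\rangle^2\int(1+s^2)|g|^2ds,\qquad
\E\int_{J_0}(|b_\Phi|^2+|b_\Phi'|^2)d\lambda\le C\langle\Phi\rangle^2 .
\]
\end{Lemma}

The proof is in \ref{appvariance}. If $C_{A,1}>0$, the lemma and Chebyshev's inequality give
\begin{equation}\label{close}
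\|Z_A-C_{A,1}\sigma_aY\|_2\le Ca^{-c},\qquad \Pp(\sgn Z_A\ne\sgn Y)\le Ca^{-c}.
\end{equation}
These constants depend on $A$ only through $C_{A,1}$ and a bound for $\|A\|_2$.

Put $\chi_a(s)=\eps^{-1}\E[YG_s]=\sigma_a^{-1}\int e^{i\lambda s}\hp\,d\nu$. The function $\hp|\lambda|^{\beta-1}$ lies in $L^2$, and also in $L^1$ if $\beta<1/2$. Hence $\chi_a$ converges in $L^2$ to
\[
\chi(s)=\sigma^{-1}C_G(0)\int e^{i\lambda s}\hp(\lambda)|\lambda|^{\beta-1}d\lambda .
\]
If $\beta<1/2$, then $\chi$ is bounded and the convergence is also uniform. The next lemma, proved in \ref{apppositive}, ensures that the new limits are nondegenerate for every wavelet in our class.

\begin{Lemma}\label{positive}
We have $\int\psi\chi=\sigma$. If $\beta<1/2$, then $\int\psi\chi^m>0$ for every odd $m\ge1$.
\end{Lemma}

\subsection{The kernels of the first layer near frequency zero}

Write $\lambda=(\lambda_1,\lambda')\in\R\times\R^{q-1}$. For a function $k$ that is locally absolutely continuous in $\lambda_1$, put
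\[
\cE(k)=\int_{\R^{q-1}}\int_\R\big(|k|^2+|\partial_1k|^2\big)(1+|\lambda_1|)^{\beta-1}d\lambda_1\,\nu^{q-1}(d\lambda').
\]
Let $\cE_0(k)$ be the same integral over $J_0^q$. For a function of $d$ variables, let $M_n$ denote its $\nu^d$-average over $J_n^d$; for $d=0$ this is its value. Let $\cK$ be the Hilbert space of sequences $g=(g_q)_{q\ge1}$ with $\|g\|_\cK^2=\sum_q\|g_q\|_{L^2(\nu^{q-1})}^2/q!$.

\begin{Lemma}\label{regular}
If $A$ satisfies Assumption \ref{asM}, the kernels of $|Z_A|$ have versions of the form
\[
\big(k_q(\lambda_1,\cdot)\big)_{q\ge1}=\int e^{-i\lambda_1s}g(s)ds,\qquad \|g(s)\|_\cK\le2[A]\,|\psi(s)|\quad\text{a.e.}
\]
In particular $\sum_q\cE(k_q)/q!\le C[A]^2$, with $C$ independent of $A$.
\end{Lemma}

\begin{Lemma}\label{trace}
Let $k\in L^2(\nu^q)$ be symmetric $\nu^q$-a.e., with $\cE(k)<\infty$.
\begin{itemize}
\item[(a)] If $q\le Q$, then $\theta(k)=\lim_nM_nk$ exists, and
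\[
|\theta(k)-M_nk|^2+|\theta(k)-M_n[k(0,\cdot)]|^2\le Ch_n^{1-(q-1)\beta}\cE_0(k).
\]
\item[(b)] Put $\theta(k)=0$ if $q>Q$. For every $q\geq1$ and every Borel set $E\subset\R$,
\[
\int1_E(\Sigma\lambda)\big|k-\theta(k)1_{J_0^q}\big|^2d\nu^q\le C\,\mathrm{Leb}(E)\,\cE(k).
\]
\end{itemize}
The constant $C$ does not depend on $k$, $q$, $n$ or $E$.
\end{Lemma}

For $1\le q\le Q$ we can now define $\theta_q(A)=\theta(k_q)$, where $k_q$ is the $q$-th kernel of $|Z_A|$. These numbers are real and depend on $j_1$ but not on $j_2$. The next lemma shows that a term with the factor $\hp(\lambda_1)$ can be ignored in estimating them, however large it is.

\begin{Lemma}\label{cancel}
In Lemma \ref{trace}(a), suppose that $k(\lambda)=\hp(\lambda_1)y(\lambda')+m(\lambda)$ with $y\in L^2(\nu^{q-1})$. Then
\[
|\theta(k)-M_n[m(0,\cdot)]|^2\le Ch_n^{1-(q-1)\beta}\cE_0(m),\qquad|\theta(k)|^2\le C\cE_0(m).
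\]
\end{Lemma}

The last lemma reduces the computation of $\theta_q(A)$ to differentiable functions.

\begin{Lemma}\label{smooth}
Let $A$ satisfy Assumption \ref{asM}, and fix an integer $\ell_0$. For each $j_1$ there is $\tilde A\in H^1(\gamma)$ such that $C_{\tilde A,\ell}=C_{A,\ell}$ for $\ell\le\ell_0$ and
\[
\|\tilde A\|_2\le C,\qquad\sum_\ell\sqrt\ell\,C_{\tilde A,\ell}^2\le Cj_1^3,\qquad\max_{q\le Q}|\theta_q(A)-\theta_q(\tilde A)|\le Ca^{-1}.
\]
\end{Lemma}

Lemmas \ref{regular}--\ref{smooth} are proved in \ref{appregular}--\ref{appsmooth}.

\section{Main Results}\label{results}

We first describe the limits. Let $C_{||,\ell}$ be the Hermite coefficients of $|\cdot|$, and put
\[
\rho(t)=\frac{C_G(0)}{\sigma^2}\int e^{it\lambda}|\hp(\lambda)|^2|\lambda|^{\beta-1}d\lambda,\qquad
\kappa^2=\frac{\sigma^2}{2\pi}\sum_{\ell\ge2}C_{||,\ell}^2\int\rho(t)^\ell dt .
\]
Let $W_0$ be an independent copy of $W$. Define
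\begin{align*}
V_0(t)&=\kappa\int e^{it\lambda}\hp(\lambda)W_0(d\lambda),\\
V_q(t)&=C_G(0)^{q/2}\int_{\R^q}e^{it\Sigma\lambda}\hp(\Sigma\lambda)\prod_{i=1}^q|\lambda_i|^{\frac{\beta-1}2}W(d\lambda_i),\qquad 1\le q<1/\beta,
\end{align*}
the latter being a multiple Wiener--It\^o integral. The process $V_0$ is the one in \cite{LSW}.

For odd $m$, put $s_m=\int\sgn(z)H_m(z)d\gamma=\sqrt{2/\pi}\,H_{m-1}(0)\ne0$. For $q\in\{1,2\}$ with $r_q\beta<1$, the integer $m_q=r_q+1-q$ is odd, and we set
\begin{equation}\label{K}
K_q=\frac{\sqrt{(r_q+1)!}\;C_{A,r_q+1}\,s_{m_q}}{q!\,m_q!}\int\psi\,\chi^{m_q}.
\end{equation}
By Lemma \ref{positive}, $K_q\ne0$. Finally, let
\[
\delta_\ell=\begin{cases}2^{-j_1\ell\beta/2}&\text{if }\ell\beta<1,\\ j_1^2\,2^{-j_1/2}&\text{if }1\le\ell\beta<\infty,\\0&\text{if }\ell=\infty,\end{cases}
\qquad\qquad\Lambda_q=I_q(1_{J_0^q}).
\]

\begin{Proposition}\label{reduction}
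Under Assumptions \ref{asA}--\ref{asW},
\[
|Z_A|=|C_{A,1}|\sigma_a|Y|+\sum_{q=1}^Q\frac{\theta_q(A)}{q!}\Lambda_q+R,\qquad\text{where }\lim_{j_1\to\infty}\|f_R\|_\infty=0 .
\]
\end{Proposition}

\begin{Proposition}\label{coefficients}
Suppose that Assumptions \ref{asA}--\ref{asW} hold and $C_{A,1}>0$.
\begin{itemize}
\item[(a)] $|\theta_q(A)|\le C\delta_r$ for $1\le q\le Q$.
\item[(b)] $|\theta_1(A)|\le C\delta_{r_1}$. If $r_1\beta<1$, then $\theta_1(A)/\delta_{r_1}\to K_1$.
\item[(c)] If $r_2<r_1$ and $r_2\beta<1$, then $\theta_2(A)/\delta_{r_2}\to2K_2$.
\end{itemize}
\end{Proposition}

\begin{Proposition}\label{joint}
Under Assumptions \ref{asG} and \ref{asW}, jointly,
\[
\sqrt N\sigma_a\cW|Y|\Rightarrow V_0,\qquad N^{q\beta/2}\cW\Lambda_q\Rightarrow V_q\quad(1\le q<1/\beta).
\]
The spectral densities of $\sqrt N\cW|Y|$ and of $\eta_q(N)^{-1}\cW\Lambda_q$, $1\le q\le Q$, are at most $C|\hp(\lambda)|^2(1+|\lambda|^{\beta-1})$.
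\end{Proposition}

Proposition \ref{joint} is essentially known. Its first limit is of Breuer--Major type \cite{BM}, and is \cite[Proposition 2]{LSW} for the wavelets and couplings considered there. Its second limit follows \cite{DM}, and asymptotic independence of this kind is studied in \cite{NR}. We include a proof under our hypotheses.

Three sizes compete in the second layer:
\[
w_0=N^{-1/2},\qquad w_1=\delta_{r_1}\eta_1(N),\qquad w_2=\delta_{r_2}\eta_2(N).
\]
Put $w=w_0+w_1+w_2$. Every sequence of scales has a subsequence along which the ratios $w_q/w$ converge.

\begin{Theorem}\label{main}
Suppose that Assumptions \ref{asA}--\ref{asW} hold. Let $j_1\to\infty$ and $j_2-j_1\to\infty$ in such a way that $w_q/w\to\pi_q$ for $q=0,1,2$, and
\begin{equation}\label{gap}
\pi_q=0\quad\text{for each }q\in\{1,2\}\text{ with }r_q\beta\ge1 .
\end{equation}
Then, omitting the terms with $\pi_q=0$,
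\begin{equation}\label{limit}
2^{j_1\beta/2}w^{-1}\,U[j_1,j_2]X(2^{j_2}\cdot)\Rightarrow\big|\pi_0C_{A,1}V_0+\pi_1K_1V_1+\pi_2K_2V_2\big| .
\end{equation}
Moreover:
\begin{itemize}
\item[(a)] Condition (\ref{gap}) holds automatically if $r_1\beta<1$. It also does if $r_1=\infty$ and either $r_2\beta<1$ or $\beta>1/2$. In these cases, for any sequence with $j_1\to\infty$ and $j_2-j_1\to\infty$, (\ref{old}) holds if and only if $w_1+w_2=o(w_0)$.
\item[(b)] If $\int|\lambda|^\alpha|\hp(\lambda)|^2d\lambda<\infty$ for some $\alpha>1$, then (\ref{limit}) holds weakly in $C[-T,T]$ for every $T>0$.
\item[(c)] If $j_2-(2-\beta)j_1$ is bounded above, the finite dimensional convergence (\ref{limit}) holds without Assumption \ref{asM}.
\end{itemize}
\end{Theorem}

\begin{proof}
Neither side of (\ref{limit}) changes when $A$ is replaced by $-A$, so let $C_{A,1}>0$. Proposition \ref{reduction} gives
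\begin{equation}\label{expansion}
\cW|Z_A|=C_{A,1}\sigma_a\cW|Y|+\sum_{q=1}^Q\frac{\theta_q(A)}{q!}\cW\Lambda_q+\cW R,\qquad\|\cW R(t)\|_2=o(w_0).
\end{equation}
By Propositions \ref{coefficients} and \ref{joint}, the $q$-th summand is $O(\delta_r\eta_q(N))$ in $L^2$, and the first is $O(w_1)$. All summands vanish if $r=\infty$.

If $r_1<r_2$, then $w_2$ and all summands with $q\ge2$ are $o(w_1)$. If $r_2<r_1$, then the second summand is $O(w_2)$, and those with $3\le q\le Q$ are $o(w_2)$. After division by $w$, only the summands with $q\in\{1,2\}$ and $\pi_q>0$ can therefore survive. For these, $r_q\beta<1$, and $r_2<r_1$ if $q=2$. Hence $\theta_q(A)/q!\sim K_q\delta_{r_q}$. Now (\ref{limit}) follows from Proposition \ref{joint} and (\ref{rescale}).

(a) If $r_1\beta<1\le r_2\beta$, then $w_2=o(w_1)$. If $r_1=\infty$, then $w_1=0$. If $\beta>1/2$, then $w_2=o(w_0)$. This proves (\ref{gap}) in the stated cases. The normalization in (\ref{old}) is $2^{j_1\beta/2}w_0^{-1}$, so $w_1+w_2=o(w_0)$ is sufficient.

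If it fails, pass to a subsequence with $\pi_0<1$. The variables $V_q(t)$ are nonzero and mutually orthogonal. If $\pi_0>0$, the left side of (\ref{old}) thus has a limit whose second moment exceeds that of $C_{A,1}V_0$. If $\pi_0=0$, it is not tight.

(b) We may take $\alpha\le2$. After division by $w$, each term in (\ref{expansion}) has spectral density at most $C|\hp|^2(1+|\lambda|^{\beta-1})$. Its increments over time $t$ therefore have second moment at most $C|t|^\alpha$. Kolmogorov's criterion gives tightness.

(c) Let $A_M$ be the Hermite expansion of $A$ truncated at degree $M>Q$. It satisfies Assumption \ref{asM}, and for large $M$ it has the same $C_{A,1}$, $r_q$ and $K_q$ as $A$. By Lemma \ref{variance} and $N\le Ca^{1-\beta}$,
\[
\big\|\cW|Z_A|(t)-\cW|Z_{A_M}|(t)\big\|_2\le Ca^{(\beta-1)/2}\|A-A_M\|_2\le Cw\|A-A_M\|_2 .
\]
Apply (\ref{limit}) to $A_M$ and let $M\to\infty$.
\end{proof}

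\begin{Corollary}\label{cor}
Suppose that Assumptions \ref{asA}--\ref{asW} hold, $j_1\to\infty$ and $j_2-j_1\to\infty$.
\begin{itemize}
\item[(i)] The convergence (\ref{old}) holds if $\limsup j_2/j_1<1+\min(r\beta,1)/(1-\beta)$. If $r_1=\infty$ and $\beta>1/2$, it holds with no further constraint.
\item[(ii)] Consider either of the following cases:
\begin{align*}
&q=1:\quad C_{A,2}\ne0,&&K_1=2\sigma C_{A,2}/\sqrt\pi;\\
&q=2:\quad r_1=\infty,\ C_{A,3}\ne0,\ \beta<1/2,&&K_2=\sqrt{3/\pi}\,\sigma C_{A,3}.
\end{align*}
Put $\Delta=(1-q\beta)j_2-j_1$. Then (\ref{old}) holds if and only if $\Delta\to-\infty$. Furthermore,
\begin{align*}
2^{\frac{j_1(\beta-1)}2}2^{\frac{j_2}2}\,U[j_1,j_2]X(2^{j_2}\cdot)&\Rightarrow|C_{A,1}V_0+2^{d/2}K_qV_q|&&\text{if }\Delta\to d\in\R,\\
2^{\frac{(j_1+qj_2)\beta}2}\,U[j_1,j_2]X(2^{j_2}\cdot)&\Rightarrow|K_qV_q|&&\text{if }\Delta\to+\infty .
\end{align*}
\end{itemize}
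\end{Corollary}

\begin{proof}
For (i), use $w_1+w_2\le C\delta_rN^{-\beta/2}$ and Theorem \ref{main}(a). In (ii) we have $r_q=q$, $m_q=1$, $w_q/w_0=2^{\Delta/2}$ and $w\sim w_0+w_q$.
\end{proof}

\begin{Example}
One input can pass through all three phases. Let $A=H_1+H_3+H_4$ and $\beta<1/4$, so that $r_1=3$ and $r_2=2$. Let $j_2/j_1\to x$. The limit in (\ref{limit}) is a nonzero multiple of $|V_0|$ for $1<x<1/(1-2\beta)$, of $|V_2|$ for $1/(1-2\beta)<x<2$, and of $|V_1|$ for $x>2$.
\end{Example}

\begin{Remark}\label{scope}
Three restrictions remain.
\begin{itemize}
\item Without Assumption \ref{asM}, we cover only $j_2\le(2-\beta)j_1+O(1)$. This contains the whole range (\ref{oldrange}) when $\beta\le(3-\sqrt5)/2$.
\item We do not identify the limit when (\ref{gap}) fails. This can happen only if $C_{A,2}=0$.
\item The condition $t\psi\in L^2$ is not imposed in \cite[Assumption 4]{LSW}. On the other hand, we need neither the exponential decay of $\hp$ nor its power form at the origin, both of which are required there.
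\end{itemize}
\end{Remark}

\section{Proofs of Propositions \ref{reduction}, \ref{coefficients} and \ref{joint}}\label{proofs}

\subsection{Proof of Proposition \ref{reduction}}

Let $k_q$ be the kernels of $F=|Z_A|-|C_{A,1}|\sigma_a|Y|$. The kernels of $|Y|$ are multiples of $\hp^{\otimes q}$, and $\hp(0)=0$. Hence $\theta(k_q)=\theta_q(A)$ for $q\le Q$. By (\ref{specmeasure}) and Lemma \ref{trace}(b),
\begin{equation}\label{Rbound}
\|f_R\|_\infty\le C\int\big(\|k(\lambda)\|_\cK^2+\|k'(\lambda)\|_\cK^2\big)(1+|\lambda|)^{\beta-1}d\lambda,
\end{equation}
where $k(\lambda)=(k_q(\lambda,\cdot))_{q\ge1}$. We use the version given by Lemma \ref{regular}, applied to $A$ and to $z\mapsto C_{A,1}z$. Thus $k=\hat g$ with $\|g(s)\|_\cK\le C|\psi(s)|$.

By Plancherel's theorem, the part of (\ref{Rbound}) over $|\lambda|>T$ is at most $CT^{\beta-1}$. It remains to show that the part over $[-T,T]$ tends to zero for fixed $T$. For large $a$, the density $p$ is bounded below on $[-T-1,T+1]$. So (\ref{close}) gives
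\begin{equation}\label{L2small}
\int_{-T-1}^{T+1}\|k\|_\cK^2d\lambda\le C_T\int\|k\|_\cK^2d\nu=C_T\operatorname{Var}F\to0 .
\end{equation}
For $0<h<1$, Plancherel's theorem also gives
\[
\int\Big\|k'(\lambda)-\frac{k(\lambda+h)-k(\lambda)}h\Big\|_\cK^2d\lambda\le C\int\Big|is+\frac{e^{-ihs}-1}h\Big|^2\psi(s)^2ds .
\]
The right side does not depend on $j_1$ and tends to zero with $h$. For fixed $h$, the difference quotient tends to zero in $L^2([-T,T];\cK)$ by (\ref{L2small}). Hence $\int_{-T}^T\|k'\|_\cK^2d\lambda\to0$. \qed

\subsection{Proof of Proposition \ref{coefficients}}

If $r=\infty$, then $A$ is affine and all $\theta_q(A)$ vanish. So let $r<\infty$. Take $\tilde A$ from Lemma \ref{smooth}, with $\ell_0$ larger than every finite $r_q+1$. Since $a^{-1}=o(\delta_\ell)$ for finite $\ell$, we may estimate $\theta_q(\tilde A)$ in place of $\theta_q(A)$. Write $Z=Z_{\tilde A}$, which satisfies (\ref{close}).

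Let $B_\ell$ be $\tilde A'$ with its Hermite terms of degree less than $\ell$ removed. For each fixed $\ell\geq1$,
\begin{equation}\label{Bl}
\langle B_\ell\rangle^2=\sum_{i\ge\ell}\frac{i+1}{\sqrt i}\eta_i(a)^2C_{\tilde A,i+1}^2\le C\eta_\ell(a)^2+Cj_1^3a^{-1}\le C\delta_\ell^2 .
\end{equation}

Suppose that $\ell\in\{r_1,r_2\}$ and $\ell\beta<1$. Then $B_\ell=d_\ell H_\ell+B_{\ell+1}$, where $d_\ell=\sqrt{(\ell+1)!}\,C_{A,\ell+1}/\ell!$, and $\delta_{\ell+1}=o(\eps^\ell)$. Let $\Gamma$ be a random variable that stays bounded in $L^4$. Lemma \ref{variance}, (\ref{close}) and H\"older's inequality with exponents $4,2,4$ give
\begin{equation}\label{replace}
\E[\sgn(Z)b_{B_\ell}(0)\Gamma]=d_\ell\int\psi(s)\E[\sgn(Y)H_\ell(G_s)\Gamma]ds+o(\eps^\ell).
\end{equation}

\medskip\noindent{\it Proof of (a).}
Since $\tilde A'=C_{A,1}+B_r$,
\[
D_\lambda|Z|=C_{A,1}\hp(\lambda)\sgn(Z)+\sgn(Z)b_{B_r}(\lambda).
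\]
So the $q$-th kernel of $|Z|$ has the form required in Lemma \ref{cancel}, with $m(\lambda_1,\cdot)$ the $(q-1)$-th kernel of $\sgn(Z)b_{B_r}(\lambda_1)$. Lemma \ref{variance} and (\ref{Bl}) give $\cE_0(m)\le C\delta_r^2$, which proves (a).

Put $\Gamma_n=v_n^{-1}I_1(1_{J_n})$. Lemma \ref{cancel} also gives
\begin{gather}
\theta_1(\tilde A)=\E[\sgn(Z)b_{\tilde A'}(0)],\label{theta1}\\
\big|\theta_2(\tilde A)-\E[\sgn(Z)b_{B_r}(0)\Gamma_n]\big|\le Ch_n^{(1-\beta)/2}\delta_r\qquad\text{if }Q\ge2.\label{theta2}
\end{gather}

\medskip\noindent{\it Proof of (b).}
If $r_1=\infty$, then $|Z_A|$ is invariant under $G\mapsto-G$, so $\theta_1(A)=0$. If $3\le r_1<\infty$ and $\beta\ge1/2$, then $r_1\beta>1$ and $\delta_{r_1}=\delta_r$, so (a) suffices. We exclude these cases.

Let $P=\sum_{\ell=1}^{r_1}C_{A,\ell}H_\ell/\sqrt{\ell!}$. This is an odd polynomial, and $\tilde A'=P'+B_{r_1}$. By (\ref{theta1}),
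\begin{equation}\label{split}
\theta_1(\tilde A)=\E[\sgn(Z)b_{B_{r_1}}(0)]+\E[\sgn(Z)b_{P'}(0)].
\end{equation}
The first term is $O(\delta_{r_1})$. We have $\E[H_\ell(G_s)\mid Y]=(\eps\chi_a(s))^\ell H_\ell(Y)$. If $r_1\beta<1$, then (\ref{replace}) with $\Gamma=1$ shows that the first term equals
\[
\eps^{r_1}\Big(d_{r_1}s_{r_1}\int\psi\chi_a^{r_1}+o(1)\Big)=\delta_{r_1}(K_1+o(1)).
\]

It remains to show that the second term in (\ref{split}) is $o(\delta_{r_1})$. It vanishes if $r_1=1$, so let $r_1\ge3$ and $\beta<1/2$. Put $\zeta=\delta_{r_1}/\eps$, so that $a^{-1/2}\le\zeta\le1$. We claim that
\begin{equation}\label{signs}
\Pp(\sgn Z\ne\sgn Z_P)\le C\zeta .
\end{equation}
Assume this for the moment. The symmetry $G\mapsto-G$ gives $\E[\sgn(Z_P)b_{P'}(0)]=0$. The Hermite expansion of $P'-C_{A,1}$ has no terms of degree below two, so $\|b_{P'}(0)\|_n\le C_n\eps^2$ for every $n$. For $n>1/\beta$, H\"older's inequality bounds the second term in (\ref{split}) by
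\[
C\eps^2\zeta^{1-1/n}\le C\delta_{r_1}\,\eps\,a^{1/(2n)}=o(\delta_{r_1}).
\]

To prove (\ref{signs}), put $T_0=Z_P-C_{A,1}\sigma_aY$ and $T_1=Z-Z_P$. If the signs differ, then $|Z_P|\le|T_1|$. Write $G_s=\eps\chi_a(s)Y+G_s^\perp$, where $G^\perp$ is independent of $Y$. For fixed $G^\perp$, regard $T_0$ and $T_1$ as functions of the value $y$ of $Y$. By Fubini's theorem they are almost surely locally absolutely continuous, with
\[
\partial_yT_0=\int\psi\chi_a\,(P'-C_{A,1})(G_s)ds,\qquad\partial_yT_1=\int\psi\chi_a\,B_{r_1}(G_s)ds .
\]
The functions $\chi_a$ are uniformly bounded. Lemma \ref{variance} and hypercontractivity therefore give
\[
\|T_0\|_n+\|\partial_yT_0\|_n\le C_na^{-c}\quad(n\geq2),\qquad\|T_1\|_2+\|\partial_yT_1\|_2\le C\zeta .
\]

Let $T^*=\sup_{|y|\le1}|T_1|$, which is a function of $G^\perp$. The Sobolev inequality on $[-1,1]$ gives $\|T^*\|_2\le C\zeta$. Since $\partial_yT_0$ is a polynomial in $y$ of bounded degree,
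\[
\sup_{|y|\le1}|\partial_yT_0|^2\le C\,\E\big[|\partial_yT_0|^2\,\big|\,G^\perp\big].
\]
By Markov's inequality with a large $n$, we have $\partial_yZ_P\ge C_{A,1}\sigma/2$ on $[-1,1]$, except on an event of probability $O(a^{-1})$ that depends only on $G^\perp$. Outside that event, the set $\{|y|\le1:|Z_P|\le T^*\}$ has length at most $CT^*$. Hence
\[
\Pp(|Z_P|\le|T_1|,\ |Y|\le1)\le C\E T^*+Ca^{-1}\le C\zeta .
\]
If $|Y|>1$ and $|Z_P|\le|T_1|$, then $|T_0|+|T_1|\ge C_{A,1}\sigma_a$. This has probability at most $C(a^{-1}+\zeta^2)$. Thus (\ref{signs}) holds.

\medskip\noindent{\it Proof of (c).}
Here $r=r_2$ is even and $\beta<1/2$. The product formula writes $H_r(G_s)\Gamma_n$ as the sum of $r\E[G_s\Gamma_n]H_{r-1}(G_s)$ and a Wick product of order $r+1$. Conditioning both on $Y$ gives
\[
\E[\sgn(Y)H_r(G_s)\Gamma_n]=rs_{r-1}\E[G_s\Gamma_n](\eps\chi_a(s))^{r-1}+s_{r+1}\E[Y\Gamma_n](\eps\chi_a(s))^r .
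\]
The number $\eps^{-1}\E[G_s\Gamma_n]$ is the $\nu$-average of $e^{-i\lambda s}$ over $J_n$. It differs from $1$ by at most $\min(2,h_n|s|)$. Likewise $|\E[Y\Gamma_n]|=\sigma_a^{-1}|M_n\hp|\le Ch_n^{1/2}$.

For fixed $n$, the variable $\Gamma_n$ is bounded in $L^4$. So (\ref{theta2}) and (\ref{replace}) yield
\[
\limsup_{j_1\to\infty}\Big|\frac{\theta_2(\tilde A)}{\eps^r}-rd_rs_{r-1}\int\psi\chi^{r-1}\Big|
\le Ch_n^{(1-\beta)/2}+C\int|\psi(s)|\min(2,h_n|s|)ds .
\]
Let $n\to\infty$. By (\ref{K}), $rd_rs_{r-1}\int\psi\chi^{r-1}=2K_2$. \qed

\subsection{Proof of Proposition \ref{joint}}

We have $f_{\Lambda_q}=q!(p1_{J_0})^{\star q}$. This is at most $C|\lambda|^{q\beta-1}$ if $q\beta<1$, and at most $C\log(2+1/|\lambda|)$ if $q\beta=1$. The spectral bound for $\cW\Lambda_q$ follows. A change of variables gives
\[
N^{q\beta/2}\cW\Lambda_q(t)=\int_{(NJ_0)^q}e^{it\Sigma\lambda}\hp(\Sigma\lambda)\prod_{i=1}^q\sqrt{C_G(2^{-j_2}\lambda_i)}\,|\lambda_i|^{\frac{\beta-1}2}W(d\lambda_i).
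\]
If $q\beta<1$, this converges to $V_q(t)$ in $L^2$ by dominated convergence, because $\int|\hp|^2|\lambda|^{q\beta-1}d\lambda<\infty$.

The density $f_Y=|\hp|^2p/\sigma_a^2$ is dominated by a fixed function in $L^1\cap L^\infty$. So the correlation function $\rho_a$ of $Y(\cdot)$ converges to $\rho$ in $L^2$. Also $f_{|Y|}=\sum_{\ell\ge2}C_{||,\ell}^2f_Y^{\star\ell}\le C$, which is the remaining spectral bound.

For real $g\in L^1\cap L^2$ and $\ell\geq 2$, put $S_\ell(g)=\sqrt N\int g(s)H_\ell(Y(Ns))ds$. Then
\[
\sqrt N\cW|Y|(t)=\sum_{\ell\ge2}\frac{C_{||,\ell}}{\sqrt{\ell!}}S_\ell(\psi(t-\cdot)),
\]
and
\[
\frac{\E[S_\ell(g)S_\ell(\tilde g)]}{\ell!}=\int\rho_a(u)^\ell\int g(s)\tilde g(s+u/N)\,ds\,du\to\int\rho^\ell\int g\tilde g .
\]
The left side is bounded by $C\|g\|_2\|\tilde g\|_2$, uniformly in $\ell$. It therefore suffices to treat finitely many $\ell$ and bounded $g$.

We use the following theorem \cite{NP,PT}. A vector of multiple integrals of fixed orders converges to a centered Gaussian vector if its covariance matrix converges and, for each component $I_\ell(h)$, the contractions $h\otimes_ih$, $1\le i<\ell$, tend to zero in norm.

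Write $S_\ell(g)=I_\ell(h)$. On $L^2(\R)$, let $\mathsf M$ be multiplication by $g(\cdot/N)$, and let $\mathsf T_i$ be convolution with $\rho_a^i$. Then $\|\mathsf T_i\|\le2\pi\|f_Y\|_\infty$, and $\|\mathsf M\mathsf T_i\|_{\rm HS}^2\le N\|g\|_2^2\|\rho_a\|_2^2$. Consequently
\[
\|h\otimes_ih\|^2=N^{-2}\operatorname{tr}\big[(\mathsf M\mathsf T_i\mathsf M\mathsf T_{\ell-i})^2\big]\le N^{-2}\|\mathsf M\mathsf T_i\|_{\rm HS}^2\|\mathsf M\mathsf T_{\ell-i}\|^2\le C/N .
\]
We may append to the vector any finite family of fixed single integrals with respect to $W$. These are orthogonal to all $S_\ell(g)$. So $\sqrt N\sigma_a\cW|Y|$ converges jointly with them to an independent Gaussian process, and by Plancherel's theorem its covariance is that of $V_0$.

Each $V_q(t)$ is a limit in probability of continuous functions of finitely many such integrals. The joint convergence follows. \qed

\appendix

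\section{Proof of Lemma \ref{variance}}\label{appvariance}

The density $f_G$ is at most $C|\lambda|^{\beta-1}1_{[-1,1]}$ plus a bounded integrable function. For each fixed $\ell$, the convolution $f_G^{\star\ell}$ is therefore bounded by $C(1+|\lambda|^{\ell\beta-1})$, $C\log(2+1/|\lambda|)$ or $C$, according as $\ell\beta<1$, $\ell\beta=1$ or $\ell\beta>1$.

In particular, the covariance $R_G$ satisfies $R_G^{Q+1}\in L^2$. As the characteristic function of a density, it also satisfies $|R_G(t)|\le e^{-ct^2}$ for $|t|\le1$ and $\sup_{|t|\ge1}|R_G(t)|<1$. Hence $\|f_G^{\star\ell}\|_\infty\le\int|R_G|^\ell\le C\ell^{-1/2}$ for $\ell\ge2Q+2$.

It follows that the spectral measure $\mu$ of $s\mapsto\Phi(G_s)$ gives mass at most $C\langle\Phi\rangle^2$ to every unit interval. The first expectation in the lemma equals $\int|\hat g|^2d\mu$. By the Sobolev inequality on unit intervals,
\[
\sum_{n\in\mathbb Z}\sup_{[n,n+1]}|\hat g|^2\le C\int(1+s^2)|g|^2ds,
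\]
which gives the first bound. The second expectation equals $\int(|\hp(x)|^2+|\hp'(x)|^2)\mu(J_0-x)dx$, which is at most $C\langle\Phi\rangle^2$. \qed

\section{Proof of Lemma \ref{positive}}\label{apppositive}

The first claim is Plancherel's identity. For the second we use the argument behind the Stroock--Varopoulos inequality. We have $\chi\in L^2\cap L^\infty$, so $\chi^m\in L^2$. For positive constants $c_1,c_2$,
\[
\hp=c_1|\lambda|^{1-\beta}\hat\chi,\qquad|\lambda|^{1-\beta}=c_2\int|e^{i\lambda h}-1|^2|h|^{\beta-2}dh .
\]
Since $\hp\,\overline{\widehat{\chi^m}}$ is integrable, the theorems of Plancherel and Fubini give
\[
\int\psi\chi^m=c_1c_2\iint\big(\chi(s+h)-\chi(s)\big)\big(\chi(s+h)^m-\chi(s)^m\big)|h|^{\beta-2}ds\,dh .
\]
The map $x\mapsto x^m$ is strictly increasing, and $\chi$ is real and not constant. So the integral is positive. \qed

\section{Proof of Lemma \ref{regular}}\label{appregular}

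Choose $A_\pm$ with $\|A_+\|_2+\|A_-\|_2\le2[A]$. Suppose first that $A_\pm\in H^1(\gamma)$. Then
\[
D_\lambda|Z_A|=\int e^{-i\lambda s}\psi(s)\phi_s\,ds,\qquad\phi_s=\sgn(Z_A)A'(G_s).
\]
So the representation holds with $g_q(s)$ equal to $\psi(s)$ times the $(q-1)$-th kernel of $\phi_s$.

For a real variable $\phi$ with chaos components $\phi^{(n)}$, put
\[
\|\phi\|_{-1}^2=\sum_{n\geq0}\frac{\|\phi^{(n)}\|_2^2}{n+1}=\sup\big\{\E[F\phi]^2:F\text{ real},\ \|F\|_{1,2}\le1\big\}.
\]
Then $\|g(s)\|_\cK=|\psi(s)|\,\|\phi_s\|_{-1}$. Let $\Phi=A_++A_-$. Monotonicity gives $|\phi_s|\le\Phi'(G_s)$, and $\|\Phi'(G_s)\|_{-1}^2=\sum_{\ell\ge1}C_{\Phi,\ell}^2$. Therefore
\[
|\E[F\phi_s]|\le\E\big[|F|\Phi'(G_s)\big]\le\||F|\|_{1,2}\|\Phi\|_2\le2[A]\,\|F\|_{1,2},
\]
which is the required bound.

In general, apply this to $P_tA_\pm$, where $P_t$ is the Ornstein--Uhlenbeck semigroup. It preserves monotonicity, contracts $L^2(\gamma)$, and maps $L^2(\gamma)$ into $H^1(\gamma)$. As $t\to0$, the kernels of $|Z_{P_tA}|$ converge to those of $|Z_A|$ in $L^2(\nu;\cK)$.

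The set of $g$ with $\|g\|_\cK\le2[A]|\psi|$ is closed, convex and bounded in $L^2((1+s^2)ds;\cK)$, hence weakly compact. The map $g\mapsto\hat g$ is bounded from this space to $L^2(\nu;\cK)$, because $\nu$ is finite. A weak limit point gives the representation for $A$. The last claim of the lemma follows from Plancherel's theorem. \qed

\section{Proofs of Lemmas \ref{trace} and \ref{cancel}}\label{apptrace}

\noindent{\it Proof of Lemma \ref{trace}.}
For $q>Q+1$, part (b) follows from the case $q=Q+1$: fix the last $q-Q-1$ variables, translate $E$, and integrate. This does not change the constant. So let $q\le Q+1$. We compare averages over nested cubes, as in Campanato's characterization of H\"older continuity.

For $x,y\in J_n$,
\begin{equation}\label{osc}
|k(x,\lambda')-k(y,\lambda')|^2\le2h_n\int_{J_0}|\partial_1k(z,\lambda')|^2dz .
\end{equation}
The Efron--Stein inequality \cite{ES} bounds the variance under a product measure by the sum of the mean variances in the individual coordinates. By symmetry these $q$ terms are equal, so (\ref{osc}) gives
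\[
\int_{J_n^q}|k-M_nk|^2d\nu^q\le Cv_nh_n\cE_0(k).
\]
Use (\ref{osc}) once more and average over $y\in J_n$ with respect to $\nu$. This gives
\begin{equation}\label{sup}
\int_{J_n^{q-1}}\sup_{x\in J_n}|k(x,\lambda')-M_nk|^2\,\nu^{q-1}(d\lambda')\le Ch_n\cE_0(k).
\end{equation}
Since $v_{n+1}\asymp v_n\asymp h_n^\beta$, Jensen's inequality and (\ref{sup}) yield
\begin{equation}\label{steps}
|M_{n+1}k-M_nk|^2+|M_n[k(0,\cdot)]-M_nk|^2\le Ch_n^{1-(q-1)\beta}\cE_0(k).
\end{equation}
If $q\le Q$, the exponent is at least $\beta$, and summing a geometric series proves (a). If $q=Q+1$, the exponent is nonnegative. The Sobolev inequality in the first variable gives $|M_0k|^2\le C\cE_0(k)$, so in this case
\begin{equation}\label{growth}
|M_nk|^2\le C(n+1)^2\cE_0(k).
\end{equation}

For (b), put $k^\circ=k-\theta(k)1_{J_0^q}$. At the cost of a factor $q$, we may restrict the integral to the region $|\lambda_1|\ge|\lambda'|_\infty$. Integrating first in $\lambda_1$ bounds it by
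\[
q\,\mathrm{Leb}(E)\int\sup_{x\neq0,\ |x|\ge|\lambda'|_\infty}|k^\circ(x,\lambda')|^2p(x)\,\nu^{q-1}(d\lambda').
\]
We split the supremum into ranges of $x$. The range $|x|>L$ contributes at most $C\cE(k)$ to the integral, by the Sobolev inequality on $[x,x+1]$ and the bound $p(x)\le C(1+|x|)^{\beta-1}$.

In the range $h_{n+1}<|x|\le h_n$ we have $\lambda'\in J_n^{q-1}$. By (\ref{sup}), this range contributes at most
\[
Ch_n^{\beta-1}\Big(h_n\cE_0(k)+h_n^{(q-1)\beta}|M_nk-\theta(k)|^2\Big).
\]
If $q\le Q$, this is at most $Ch_n^\beta\cE_0(k)$ by (a). If $q=Q+1$, it is at most $C(h_n^\beta+(n+1)^2h_n^{q\beta-1})\cE_0(k)$ by (\ref{growth}), and $q\beta>1$. Both bounds are summable in $n$. \qed

\medskip\noindent{\it Proof of Lemma \ref{cancel}.}
All norms here are $L^2$ norms on powers of $(J_0,\nu)$. The choice of $L$ gives $\|\hp\|\asymp1$, and the Sobolev inequality gives $\|m\|^2\le C\cE_0(m)$.

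Let $\Pi_i$ be the orthogonal projection onto $\hp$ in the $i$-th variable. Then $\|k-\Pi_1k\|\le\|m\|$, and by symmetry $\|k-\Pi_ik\|\le\|m\|$ for every $i$. Hence $\tilde k=k-\Pi_1\cdots\Pi_qk$ satisfies $\|\tilde k\|\le q\|m\|$.

The function $\Pi_1\cdots\Pi_qk$ is a multiple of $\hp^{\otimes q}$. So $\tilde k$ is symmetric, $\theta(\tilde k)=\theta(k)$, and $\tilde k=\hp\otimes\tilde y+m$ for some $\tilde y$. The bound on $\|\tilde k\|$ gives $\|\tilde y\|\le C\|m\|$, and thus $\cE_0(\tilde k)\le C\cE_0(m)$.

Apply Lemma \ref{trace}(a) to $\tilde k$, noting that $\tilde k(0,\cdot)=m(0,\cdot)$. This proves the first bound. The second follows from it with $n=0$ and the Sobolev inequality. \qed

\section{Proof of Lemma \ref{smooth}}\label{appsmooth}

Additive constants play no role, so let $A_\pm$ be right continuous with $A_\pm(0)=0$. For $u\ge1$, put $A^u(x)=A(\max(-u,\min(x,u)))$. Then $[A^u]\le C$, and H\"older's inequality gives $\|A-A^u\|_{3/2}\le Ce^{-u^2/12}$.

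Monotonicity gives $A_\pm(u)^2\gamma((u,\infty))\le\|A_\pm\|_2^2$, so $|A_\pm(u)|e^{-u^2/4}\le C\sqrt u$. The same holds at $-u$. Integration by parts and the Cauchy--Schwarz inequality then give
\begin{equation}\label{variation}
\int_{(-u,u]}e^{-x^2/4}\,d(A_++A_-)(x)\le Cu^{3/2}.
\end{equation}

The derivative of a standard bivariate normal orthant probability with respect to the correlation is the density at the corner \cite{plackett}. For $\Phi=1_{[x,\infty)}$ and $0<t\le1$, this gives
\[
\sum_\ell(1-e^{-t\ell})C_{\Phi,\ell}^2=\int_{e^{-t}}^1\frac{e^{-x^2/(1+z)}}{2\pi\sqrt{1-z^2}}\,dz\le C\sqrt t\,e^{-x^2/2}.
\]
Up to a constant, $A^u=\int_{(-u,u]}1_{[x,\infty)}dA(x)$. Minkowski's inequality and (\ref{variation}) therefore yield
\begin{equation}\label{noise}
\sum_\ell(1-e^{-t\ell})C_{A^u,\ell}^2\le C\sqrt t\,u^3 .
\end{equation}
In particular $\|A^u-P_tA^u\|_2^2\le C\sqrt t\,u^3$. Taking $t=2^{-i}$ in (\ref{noise}) gives $\sum_{2^i\le\ell<2^{i+1}}\sqrt\ell\,C_{A^u,\ell}^2\le Cu^3$. Since $P_t$ multiplies the $\ell$-th coefficient by $e^{-t\ell}$,
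\[
\sum_\ell\sqrt\ell\,C_{P_tA^u,\ell}^2\le Cu^3\log(2/t).
\]

Choose $u=M\sqrt{j_1}$ and $t=a^{-M}$, with $M$ so large that $\|A-P_tA^u\|_{3/2}\le Ca^{-2-1/\beta}$. The Hermite coefficients of $A$ and $P_tA^u$ of order at most $\ell_0$ then differ by $O(a^{-2-1/\beta})$. Define $\tilde A$ by adding to $P_tA^u$ the polynomial of degree at most $\ell_0$ that restores them. Then
\[
\|\tilde A\|_2\le[\tilde A]\le C,\qquad\sum_\ell\sqrt\ell\,C_{\tilde A,\ell}^2\le Cj_1^3,\qquad\|A-\tilde A\|_{3/2}\le Ca^{-2-1/\beta}.
\]

For $q\le Q$, let $k$ be the $q$-th kernel of $F=|Z_A|-|Z_{\tilde A}|$. Lemma \ref{regular} gives $\cE_0(k)\le C$. We have $M_nk=v_n^{-q}\E[FI_q(1_{J_n^q})]$ and $\|I_q(1_{J_n^q})\|_3\le Cv_n^{q/2}$. For $h_n\le1$, Lemma \ref{trace}(a) and $q\beta\le1$ thus give
\[
|\theta_q(A)-\theta_q(\tilde A)|\le Ch_n^{\beta/2}+Ch_n^{-1/2}\eps^{-1}\|A-\tilde A\|_{3/2}.
\]
Choosing $n$ with $h_n\asymp a^{-2/\beta}$ makes the right side $O(a^{-1})$. \qed

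\end{document}
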